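\documentclass[aps,pre,onecolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A single chain determines the autocorrelation of stable linear networks\\
with partially symmetric Gaussian connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mart\'{\i}, Brunel, and Ostojic derived the autocorrelation of a large
noise-driven linear network whose reciprocal Gaussian weights have
correlation $\eta$. We give an elementary proof of their formula for every
$\eta\in[-1,1]$ and every fixed positive spectral gap. After a rotation, the
network seen from any one neuron is close to a chain with forward weight $1$
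and backward weight $\eta$, which the method of images solves. The same
comparison shows that the network is stable and that the autocorrelation of
every neuron converges, uniformly in the time lag, with overwhelming
probability. For $\eta\in[0,1]$, one residue calculation gives the two known
long-lag regimes and shows that symmetry lowers the decay rate at fixed gap.
The decay rates agree with those reported originally, while the two constant
prefactors need a correction, which we supply.
\end{abstract}

\maketitle

\section*{Introduction}

Pairs of cortical neurons are connected in both directions more often than
independent wiring would predict~\cite{song}. Mart\'{\i}, Brunel, and
Ostojic~\cite{mbo} studied the effect of this feature in a rate model whose
Gaussian weights $J_{ij}$ and $J_{ji}$ have correlation $\eta$. Their main
analytical result concerns linear fluctuations around a stable fixed point.
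It expresses the autocorrelation of an infinite network as an integral of
Bessel functions, and shows that its asymptotic decay becomes slower as
$\eta$ grows from $0$ to $1$.

The difficulty is that the connectivity matrix is not normal, so its
eigenvalues do not determine the dynamics. The derivation in~\cite{mbo}
starts from a diagrammatic formula for eigenvector
overlaps~\cite{cm98,mc00}, and continues with a singular double contour
integral and a Bessel addition theorem. The rigorous theory developed
afterwards~\cite{ekr} relies on a local law for the matrix Dyson equation.
Here we use the Householder reduction, which Trotter applied to symmetric
Gaussian matrices~\cite{trotter}, to replace the network by a deterministic
chain. The comparison controls the dynamics at all times, and the only
probabilistic estimates it needs are three textbook Gaussian tail bounds.
Theorem~\ref{th:formula} gives the formula of~\cite{mbo} for
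$\eta\in[-1,1]$ at any fixed positive spectral gap, and
Theorem~\ref{th:lags} gives its long-lag behavior for $\eta\in[0,1]$.

\section{Description of the model}

The activations $x=(x_1,\dots,x_N)^T$ obey
\begin{equation}
 \dot x=Mx+\xi(t),\qquad M=-1+gJ,
\end{equation}
where the components of $\xi$ are independent white noises of unit
intensity. The pairs $(J_{ij},J_{ji})$, $i<j$, are independent centered
Gaussian vectors with variances $1/N$ and covariance $\eta/N$. The diagonal
entries are independent of these pairs and of one another, and are centered
Gaussians of variance at most $2/N$. This covers the usual conventions,
including a zero diagonal. Throughout, the parameters are fixed and satisfy
\begin{equation}
 -1\le\eta\le1,\qquad g>0,\qquad \delta:=1-g(1+\eta)>0.
 \label{eq:param}
\end{equation}
The number $\delta$ is the spectral gap of~\cite{mbo}.

We call $M$ stable if its eigenvalues have negative real parts. The
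stationary solution is then
$x_i(t)=\int_0^\infty z_i(u)\cdot\xi(t-u)\,\dif u$, where
$z_i(u)=\E^{uM^T}e_i$ and $e_i$ is the $i$th coordinate vector. Averaging
over the noise gives the autocorrelation of neuron $i$,
\begin{equation}
 C_i(\tau)=\langle x_i(t+\tau)x_i(t)\rangle
 =\int_0^\infty z_i(u+\tau)\cdot z_i(u)\,\dif u,\qquad\tau\ge0.
 \label{eq:Ci}
\end{equation}
This expression is unchanged if the whole trajectory $z_i$ is rotated, so we
may choose a different orthonormal basis for each neuron.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator
norm, and $\|z\|_2^2=\int_0^\infty|z(t)|^2\dif t$. We regard $\mathbb R^N$
as the first $N$ coordinates of the sequence space $\ell^2$. An event has
\emph{overwhelming probability} if it fails with probability $O(N^{-p})$ for
every $p$.

\section{Reduction of the network to a chain}

When the diagonal variance is $(1+\eta)/N$, the connectivity can be
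generated as
\begin{equation}
 J=\tfrac12\sqrt{1+\eta}\,(X+X^T)+\tfrac12\sqrt{1-\eta}\,(X-X^T),
 \label{eq:inv}
\end{equation}
where $X$ has independent centered Gaussian entries of variance $1/N$. Its
law is then preserved by transposition and by orthogonal changes of basis.
We call this the invariant ensemble.

\begin{lemma}
For $J$ in the invariant ensemble there is a random orthogonal matrix $Q$,
with $Qe_1=e_1$, such that
\begin{equation}
 H:=Q^TJQ=B+\eta B^T+W.
 \label{eq:hess}
\end{equation}
The only nonzero entries of $B$ are $B_{k+1,k}=\beta_k\ge0$, and
$N\beta_k^2$ has the law $\chi^2_{N-k}$. The matrix $W$ is upper triangular,
and each of its entries is a centered Gaussian of variance at most $2/N$.
\end{lemma}

\begin{proof}
We use induction on the size $n$ of the matrix, keeping the variances fixed,
with $\chi^2_{n-k}$ in place of $\chi^2_{N-k}$. The case $n=1$ is trivial.
For $n>1$ write
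\[
 J=\begin{pmatrix}d&\eta v^T+r^T\\ v&J'\end{pmatrix}.
\]
Here $d,v,r,J'$ are independent, $v$ and $r$ are isotropic Gaussian vectors
with variances $1/N$ and $(1-\eta^2)/N$, and $J'$ is invariant of size
$n-1$. Choose an orthogonal $O$, depending only on $v$, with $O^Tv=|v|e_1$.
The matrix $O^TJ'O$ has the law of $J'$, so the induction hypothesis supplies
a matrix $Q'$ for it. Put $U=OQ'$ and $Q=1\oplus U$. Since $Q'e_1=e_1$,
\[
 Q^TJQ=\begin{pmatrix}d&\eta|v|e_1^T+(U^Tr)^T\\ |v|e_1&U^TJ'U\end{pmatrix}.
\]
Finally, $U$ is independent of $r$, so $U^Tr$ has the law of $r$.
\end{proof}

For $k\ll N$ the $\beta_k$ are close to $1$, and the entries of $W$ are
small. The upper left corner of $H$ is therefore close to that of
\begin{equation}
 T=S+\eta S^T,\qquad Se_k=e_{k+1}\quad(k\ge1).
\end{equation}
This operator on $\ell^2$ describes a semi-infinite chain with forward weight
$1$ and backward weight $\eta$. For real $z$ we have
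$z\cdot Tz=(1+\eta)\,z\cdot Sz\le(1+\eta)|z|^2$. Differentiating
$|\E^{sT}z|^2$ then gives
\begin{equation}
 \|\E^{sT}\|\le\E^{(1+\eta)s},\qquad s\ge0.
 \label{eq:energy}
\end{equation}
In particular, the impulse response of the leaky chain,
$y(t)=\E^{-t}\E^{gtT}e_1$, satisfies $|y(t)|\le\E^{-\delta t}$.

\begin{proposition}
Assume \eqref{eq:param}, with any of the diagonals allowed in Sec.~I. There
is $c>0$ such that, with overwhelming probability, $M$ is stable and there
are orthogonal matrices $Q_1,\dots,Q_N$ with
\begin{equation}
 \max_i\|Q_i^Tz_i-y\|_2\le N^{-c}.
 \label{eq:prop}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:chain}. Up to time $(\ln N)^2$ an impulse
hardly leaves the corner of $H$, so every column $z_i$ of $\E^{tM^T}$ follows
the chain. By that time all $N$ columns are so small that the matrix itself
is a contraction. Its powers then control all later times.

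\section{Autocorrelation in the fixed-point regime}

\subsection{Derivation of the exact formula}

Let $a_k(t)$, $k\ge1$, be the components of $\E^{tT}e_1$. They solve
$\dot a_k=a_{k-1}+\eta a_{k+1}$ with $a_0=0$ and $a(0)=e_1$. To impose the
boundary condition, we extend the chain to all integers and place an image
source of strength $-\eta$ at $k=-1$. That is, we consider the Laurent
series
\begin{equation}
 f_t(w)=\Bigl(w-\frac\eta w\Bigr)\E^{t(w+\eta/w)}
 =\sum_{k\in\mathbb Z}a_k(t)w^k.
 \label{eq:gen}
\end{equation}
The identity $\partial_tf_t=(w+\eta/w)f_t$ is the equation of the chain. The
symmetry $f_t(\eta/w)=-f_t(w)$ gives
\begin{equation}
 a_0=0,\qquad a_{-k}=-\eta^ka_k\quad(k\ge1),
 \label{eq:image}
\end{equation}
and this extends to $\eta=0$ by continuity. Since $f_t$ is smooth on
$|w|=1$, its coefficients with $k\ge1$ form a solution in $\ell^2$ that
starts at $e_1$. By uniqueness they are the components of $\E^{tT}e_1$.

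The modified Bessel functions $I_k=I_{-k}$ are generated by
\begin{equation}
 \E^{pw+q/w}=\sum_{k\in\mathbb Z}(p/q)^{k/2}I_k(2\sqrt{pq})\,w^k.
 \label{eq:bessel}
\end{equation}
Here and below, Bessel expressions stand for their power series, which are
entire in the parameters. Negative or vanishing arguments of the square
roots therefore need no separate treatment. As
$tf_t=w\,\partial_w\E^{t(w+\eta/w)}$, we obtain
\begin{equation}
 a_k(t)=\frac kt\,\eta^{-k/2}I_k(2\sqrt\eta\,t).
 \label{eq:ak}
\end{equation}

Replacing $z_i$ by $y$ in \eqref{eq:Ci} defines
\begin{equation}
 C(\tau)=\int_0^\infty\E^{-2u-\tau}A(u,\tau)\,\dif u,\qquad
 A(u,\tau)=\sum_{k\ge1}a_k(s)a_k(t),
 \label{eq:C}
\end{equation}
where $s=g(u+\tau)$ and $t=gu$. We write $A=A_1+A_2$, where $A_1$ is the sum
over all $k\in\mathbb Z$ and $A_2$ removes the terms with $k<0$. The sum
$A_1$ is the constant term of
\[
 f_s(w)f_t(1/w)=(1+\eta^2-\eta w^2-\eta w^{-2})\,\E^{pw+q/w},
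 \qquad p=s+\eta t,\quad q=t+\eta s.
\]
By \eqref{eq:bessel} this term is
$(1+\eta^2)I_0(2\sqrt{pq})-\eta(p/q+q/p)I_2(2\sqrt{pq})$. Now
$p-q=(1-\eta)g\tau$ and $4pq=g^2\psi^2$, where
\[
 \psi=2\sqrt{(1+\eta)^2u(u+\tau)+\eta\tau^2}.
\]
Using $p/q+q/p=2+(p-q)^2/(pq)$ for $A_1$, and \eqref{eq:image} and
\eqref{eq:ak} for $A_2$, we find
\begin{align}
 A_1&=(1+\eta^2)I_0(g\psi)
 -2\eta\Bigl(1+\frac{2(1-\eta)^2\tau^2}{\psi^2}\Bigr)I_2(g\psi),
 \label{eq:A1}\\
 A_2&=-\frac1{g^2u(u+\tau)}\sum_{k\ge1}\eta^kk^2
 I_k(2g\sqrt\eta\,u)\,I_k\bigl(2g\sqrt\eta\,(u+\tau)\bigr).
 \label{eq:A2}
\end{align}
These are the expressions of~\cite{mbo}.

\begin{theorem}\label{th:formula}
For the Gaussian network of Sec.~I, assume \eqref{eq:param}, and let $C$ be
given by \eqref{eq:C}--\eqref{eq:A2}. There is $c>0$ such that, with
overwhelming probability, $M$ is stable and
\begin{equation}
 \max_i\,\sup_{\tau\ge0}|C_i(\tau)-C(\tau)|\le N^{-c}.
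 \label{eq:main}
\end{equation}
Moreover, for fixed $u,\tau\ge0$, the mean over $J$ of
$N^{-1}\Tr\bigl(\E^{g(u+\tau)J}\E^{guJ^T}\bigr)$ converges to $A_1+A_2$.
\end{theorem}

\begin{proof}
By \eqref{eq:Ci} and the Cauchy--Schwarz inequality, for every $\tau\ge0$,
\[
 |C_i(\tau)-C(\tau)|\le(\|z_i\|_2+\|y\|_2)\,\|Q_i^Tz_i-y\|_2.
\]
Since $\|y\|_2\le(2\delta)^{-1/2}$, the Proposition gives \eqref{eq:main}
after decreasing $c$. The statement about the mean is checked at the end of
Appendix~\ref{app:chain}.
\end{proof}

By the Borel--Cantelli lemma, the population average $N^{-1}\sum_iC_i$
converges to $C$ almost surely. Its mean over $J$, conditioned on the event
in the theorem, also converges to $C$. Some conditioning is needed, because
for $\eta>-1$ a finite network has a positive probability of having no
stationary state. The trace in the last assertion is the quantity that is
averaged in~\cite{mbo} before integration over $u$.

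\subsection{Decay at long lags}

As in~\cite{mbo}, we now take $0\le\eta\le1$ and $0<\delta<1$, with
$g=(1-\delta)/(1+\eta)$. Define
\begin{equation}
 \kappa=\sqrt{2\delta-\delta^2},\qquad
 \eta_c=\frac{1-\kappa}{1+\kappa},\qquad
 G_{\rm I}=\frac{1-\eta}{1+\eta}\,\kappa,\qquad
 G_{\rm II}=1-2g\sqrt\eta=\frac{(1-\sqrt\eta)^2+2\delta\sqrt\eta}{1+\eta}.
\end{equation}
The amplitudes are
\begin{equation}
 F_{\rm I}=\frac1{2\kappa}\Bigl[(1+\eta)^2-\frac{4\eta}{(1-\delta)^2}\Bigr],
 \qquad
 F_{\rm II}=\frac{\eta^{1/4}h_0}{2\sqrt\pi\,g^{5/2}(\sqrt\eta-h_0)^2},
 \qquad h_0=\frac{2g}{(1+\sqrt{G_{\rm II}})^2}.
 \label{eq:F}
\end{equation}

\begin{theorem}\label{th:lags}
Let $0\le\eta\le1$ and $0<\delta<1$. As $\tau\to\infty$, the limiting
autocorrelation satisfies
\begin{equation}
 C(\tau)\sim
 \begin{cases}
 F_{\rm I}\,\E^{-G_{\rm I}\tau},&\eta<\eta_c\quad\text{(regime I)},\\[2pt]
 \eta^{1/4}(\pi g^3)^{-1/2}\,\tau^{-1/2}\E^{-G_{\rm II}\tau},&\eta=\eta_c,\\[2pt]
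 F_{\rm II}\,\tau^{-3/2}\E^{-G_{\rm II}\tau},&\eta>\eta_c\quad\text{(regime II)}.
 \end{cases}
 \label{eq:asym}
\end{equation}
At fixed $\delta$, the exponential decay rate is continuous and strictly
decreasing in $\eta$, from $\kappa$ at $\eta=0$ to $\delta$ at $\eta=1$.
\end{theorem}

The proof is in Appendix~\ref{app:lags}. We write $C$ as one integral over
the unit circle and shrink the circle to radius $\sqrt\eta$. The only
possible pole lies at $\sqrt{\eta_c}$, and regime~I occurs when the contour
crosses it.

The rates, the power $\tau^{-3/2}$, and the boundary between the regimes are
those of~\cite{mbo}. The amplitudes \eqref{eq:F} differ from the ones printed
in the arXiv version of that paper. The printed value of $F_{\rm I}$,
$(1-\eta)^2/[2\sqrt{2\delta}\,(1-\delta)]$, is correct to leading order as
$\delta\to0$ at fixed $\eta<1$, but it is not exact. For example, at
$\eta=0$ one has $C(\tau)=\E^{-\kappa\tau}/(2\kappa)$ for all $\tau\ge0$. The
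printed $F_{\rm II}$ agrees with \eqref{eq:F} at $\eta=1$. For fixed
$0<\eta<1$ it has a simple pole in $\delta$ at the boundary between the
regimes, where \eqref{eq:F} has a double pole. Neither correction affects
the conclusion that symmetry slows the decay.

\section*{Discussion}

The proof rests on the fact that the elementary estimate \eqref{eq:energy}
has the right exponent for the chain. Applied directly to $J$, the same
estimate involves the top eigenvalue of $(J+J^T)/2$, which tends to
$\sqrt{2(1+\eta)}$. For $|\eta|<1$ this exceeds $1+\eta$, so it misses part
of the stable region. Passing to the chain removes this loss. The stability
of the network and the exchange of $N\to\infty$ with the time integral then
follow without the elliptic law, a theorem excluding outlying eigenvalues,
or a resolvent estimate for $J$.

The closest rigorous work is that of Erd\H{o}s, Kr\"uger, and
Renfrew~\cite{ekr}. They determine the normalized trace of a product of
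analytic functions of $J$ and $J^T$ when $|\eta|<1$, and their Theorem~2.1
contains the series \eqref{eq:C} for $A$ at $\tau=0$. Their argument uses
Hermitization, a stability analysis of the matrix Dyson equation, and a
local law. It also covers non-Gaussian weights and variance profiles, which
ours does not. Dessertaine~\cite{dess} computed the limiting mixed moments of
complex elliptic matrices by counting non-crossing pairings. Such moments
give the Taylor coefficients of $A$, but do not by themselves establish the
existence or the limit of the stationary state. Bravi, Sollich, and
Opper~\cite{bso} obtained the power spectrum of the model by mean-field and
spectral calculations, before~\cite{mbo}.

Several ingredients used here are known. The Lemma adapts the reduction of
Trotter~\cite{trotter} and of Dumitriu and Edelman~\cite{de} for $\eta=1$,
whose antisymmetric version appears in~\cite{df}. Chen, Greenbaum, and
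Trogdon~\cite{cgt} used the corresponding reduction for complex matrices
with $\eta=0$, and the convergence of a fixed corner to the shift, to analyze
an iterative linear solver. Bounding a spectral radius through the Frobenius
norm of a high power is a classical device~\cite{geman}. The operator $T$ is
the clean Hatano--Nelson chain~\cite{hn} on a half-line, and sums of shifts
and their adjoints are the standard models of Gaussian matrices in free
probability~\cite{vdn}. Feedforward chains hidden in recurrent networks were
emphasized in~\cite{ghs,goldman}. Our contribution is to use a growing corner,
for all neurons at once, to obtain the stationary autocorrelation, and to
read the formula and its asymptotics from \eqref{eq:gen}.

The argument requires Gaussian off-diagonal weights, linear dynamics, and a
gap that stays fixed as $N$ grows. It does not address the chaotic regime,
which was explored in~\cite{mbo} by simulation.

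\appendix

\section{Comparison of the network with the chain}
\label{app:chain}

We use three tail bounds. For a standard Gaussian $Z$, a chi-squared variable
$\chi^2_m$~\cite[Example~2.11]{wain}, and the matrix $X$ in
\eqref{eq:inv}~\cite[Theorem~II.13]{ds},
\begin{equation}
 \Prob(|Z|>x)\le2\E^{-x^2/2},\qquad
 \Prob\bigl(|\chi^2_m/m-1|>x\bigr)\le2\E^{-mx^2/8},\qquad
 \Prob(\|X\|>2+x)\le\E^{-Nx^2/2}.
 \label{eq:tails}
\end{equation}
They hold for $x>0$, with $x<1$ in the second. Put $L=\ln N$ and
$K=\lceil L^3\rceil$, and take $N$ large. In the first two steps $J$ belongs
to the invariant ensemble.

\subsection{Times up to $L^2$}

Equation~\eqref{eq:inv} gives $\|J\|\le2\|X\|$. By \eqref{eq:tails} and a
union bound, with overwhelming probability the matrices in \eqref{eq:hess}
satisfy
\[
 \|H\|\le6,\qquad |\beta_k-1|\le|\beta_k^2-1|\le L/\sqrt N,\qquad
 |W_{kl}|\le L/\sqrt N\qquad(k,l\le K).
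\]
Let $E$ be the upper left $K\times K$ corner of $H-T$, extended by zeros. Its
entries are at most $2L/\sqrt N$ in absolute value, so
$\|E\|\le3L^4/\sqrt N$ and $\|T+E\|\le6$.

The operators $H$ and $T+E$ have the same $K\times K$ corner, and both
vanish below the first subdiagonal. Hence $H^ne_1=(T+E)^ne_1$ for $n<K$.
Comparing Taylor series for $0\le s\le gL^2$ gives
\[
 |\E^{sH}e_1-\E^{s(T+E)}e_1|\le2\sum_{n\ge K}\frac{(6s)^n}{n!}
 \le2^{1-K}\E^{12s}\le\frac1N.
\]
The argument for \eqref{eq:energy} also gives
$\|\E^{s(T+E)}\|\le\E^{(1+\eta+\|E\|)s}$, and therefore
\[
 \|\E^{s(T+E)}-\E^{sT}\|
 =\Bigl\|\int_0^s\E^{(s-r)T}E\,\E^{r(T+E)}\,\dif r\Bigr\|
 \le s\|E\|\,\E^{(1+\eta+\|E\|)s}.
\]
We add these bounds, set $s=gt$, and multiply by $\E^{-t}$. This shows that
$|\E^{t(gH-1)}e_1-y(t)|\le L^7N^{-1/2}\E^{-\delta t}$ for $0\le t\le L^2$.

For each $i$, the matrix obtained from $J^T$ by exchanging the indices $1$
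and $i$ has the law of $J$. We apply the preceding estimate to these $N$
matrices and take another union bound. With overwhelming probability there
are then orthogonal matrices $Q_i$, with $Q_ie_1=e_i$, such that
\begin{equation}
 |Q_i^Tz_i(t)-y(t)|\le L^7N^{-1/2}\,\E^{-\delta t}
 \qquad(1\le i\le N,\ 0\le t\le L^2).
 \label{eq:short}
\end{equation}

\subsection{All later times}

On this event $|z_i(t)|\le2\E^{-\delta t}$ for $t\le L^2$. The $z_i(t)$ are
the columns of $\E^{tM^T}$, so the Frobenius norm gives
\[
 \|\E^{L^2M^T}\|\le2\sqrt N\,\E^{-\delta L^2}\le\E^{-\delta L^2/2}.
\]
Write any $t\ge0$ as $t=mL^2+r$, with $m$ an integer and $0\le r<L^2$. Then
$z_i(t)=(\E^{L^2M^T})^mz_i(r)$, and hence
\begin{equation}
 |z_i(t)|\le2\E^{-\delta t/2},\qquad
 \|\E^{tM^T}\|\le2\sqrt N\,\E^{-\delta t/2}\qquad(t\ge0).
 \label{eq:long}
\end{equation}
In particular $M$ is stable. Using \eqref{eq:short} before time $L^2$ and
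\eqref{eq:long} afterwards, we get
\begin{equation}
 \|Q_i^Tz_i-y\|_2^2\le\frac{L^{14}}{2\delta N}+\frac9\delta\,\E^{-\delta L^2}.
 \label{eq:L2}
\end{equation}
This proves the Proposition for the invariant ensemble, with any $c<1/2$.

\subsection{Other diagonals}

Resampling the diagonal, we can write any matrix allowed in Sec.~I as $J+D$,
with $J$ invariant and $D$ diagonal. The entries of $D$ are centered
Gaussians of variance at most $4/N$, so $\|D\|\le L/\sqrt N$ with
overwhelming probability. We keep the notation $M$ and $z_i$ for the
invariant matrix. Using $\|\E^{tM^T}\|\le\E^{6gt}$ before time $L/(24g)$ and
\eqref{eq:long} afterwards,
\[
 \gamma:=g\|D\|\int_0^\infty\|\E^{tM^T}\|\,\dif t
 \le\frac{gL}{\sqrt N}
 \Bigl(\frac{N^{1/4}}{6g}+\frac4\delta\,N^{1/2-\delta/(48g)}\Bigr)
 =O(LN^{-c_0}),
\]
where $c_0=\min\{1/4,\delta/(48g)\}$. The perturbed response
$\tilde z_i(t)=\E^{t(M^T+gD)}e_i$ obeys
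\[
 \tilde z_i(t)=z_i(t)+g\int_0^t\E^{(t-r)M^T}D\,\tilde z_i(r)\,\dif r.
\]
By Young's convolution inequality, the integral term is an operator of norm
at most $\gamma$ on square-integrable functions on any interval $[0,R]$.
Letting $R\to\infty$ gives
$\|\tilde z_i-z_i\|_2\le\gamma\|z_i\|_2/(1-\gamma)$. All the $\tilde z_i$ are
thus square integrable, so $M+gD$ is stable. Together with \eqref{eq:long}
and \eqref{eq:L2}, this proves the Proposition with any $c<c_0$.\qed

\subsection{The mean at fixed times}

For fixed $s=g(u+\tau)$ and $t=gu$, Eq.~\eqref{eq:short} shows that
\[
 \frac1N\Tr\bigl(\E^{sJ}\E^{tJ^T}\bigr)
 =\frac1N\sum_i(\E^{sJ^T}e_i)\cdot(\E^{tJ^T}e_i)\longrightarrow A(u,\tau)
\]
in probability. The same holds for $J+D$, because
$\|\E^{s(J+D)}-\E^{sJ}\|\le s\|D\|\E^{s(\|J\|+\|D\|)}$. The normalized trace
is bounded in absolute value by $\E^{(s+t)(\|J\|+\|D\|)}$, whose second
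moment is bounded uniformly in $N$ by \eqref{eq:tails}. The means therefore
converge as well, which completes the proof of Theorem~\ref{th:formula}.

\section{Evaluation of the autocorrelation at long lags}
\label{app:lags}

Let $0\le\eta\le1$. For $\operatorname{Re}\zeta>1+\eta$, Rouch\'e's theorem
shows that
\begin{equation}
 1/h+\eta h=\zeta
 \label{eq:h}
\end{equation}
has exactly one solution with $|h|<1$. This solution is analytic in $\zeta$,
and positive when $\zeta$ is real. Direct substitution gives
$(\zeta-T)(h,h^2,\dots)^T=e_1$. By \eqref{eq:energy}, it follows that
\begin{equation}
 \int_0^\infty\E^{-\zeta t}a_k(t)\,\dif t=h^k\qquad(k\ge1).
 \label{eq:laplace}
\end{equation}

Put $\lambda(w)=1-g(w+\eta/w)$. On the annulus $\sqrt\eta\le|w|\le1$ (the
disk if $\eta=0$) we have $|w+\eta/w|\le1+\eta$, and so
$\operatorname{Re}\lambda\ge\delta$. The solution $h=h(w)$ of \eqref{eq:h}
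with $\zeta=(1+\lambda(w))/g$ is therefore analytic there. In \eqref{eq:C} we
substitute Cauchy's formula
$a_k(s)=(2\pi\I)^{-1}\oint_{|w|=1}f_s(w)w^{-k-1}\dif w$. Then we integrate
over $u$ with \eqref{eq:laplace} and sum the geometric series in $h/w$. The
result is
\begin{equation}
 C(\tau)=\frac1{2\pi\I}\oint_{|w|=1}\Bigl(w-\frac\eta w\Bigr)
 \frac{h}{g(w-h)}\,\E^{-\lambda(w)\tau}\,\frac{\dif w}{w}.
 \label{eq:contour}
\end{equation}
The interchanges are justified by absolute convergence. Indeed $a_k\ge0$ for
$k\ge1$, and $\E^{-2u-\tau}|f_s(w)|\le2\E^{-(1+\delta)u}$ on the circle.
Equation~\eqref{eq:laplace} with $\zeta=(1+\delta)/g$ then bounds the sum of
the absolute integrals by a convergent geometric series.

Equation~\eqref{eq:h} gives
$(1/h-1/w)(1-\eta hw)=2/g-(1+\eta)(w+1/w)$, so that
\begin{equation}
 \frac{h}{g(w-h)}=\frac{1/w-\eta h}{\Delta(w)},\qquad
 \Delta(w)=2-(1-\delta)\Bigl(w+\frac1w\Bigr).
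 \label{eq:delta}
\end{equation}
The only zero of $\Delta$ in the closed unit disk is
$w_*=(1-\kappa)/(1-\delta)=\sqrt{\eta_c}$, with inverse
$1/w_*=(1+\kappa)/(1-\delta)$. It lies in the annulus exactly when
$\eta\le\eta_c$. In that case $w_*$ itself solves \eqref{eq:h}, so
$h(w_*)=w_*$. We also have
\[
 w_*\Delta'(w_*)=2\kappa,\qquad \lambda(w_*)=G_{\rm I},\qquad
 \Bigl(w_*-\frac\eta{w_*}\Bigr)\Bigl(\frac1{w_*}-\eta w_*\Bigr)
 =(1+\eta)^2-\frac{4\eta}{(1-\delta)^2}.
\]
The residue at $w_*$ is thus $F_{\rm I}\E^{-G_{\rm I}\tau}$. It is positive
for $\eta<\eta_c$. At $\eta=\eta_c$ the factor $w-\eta/w$ cancels the pole.

If $\eta=0$, the integrand of \eqref{eq:contour} is regular at the origin and
this residue is the whole answer. If $\eta>0$, we shrink the contour to
$w=\sqrt\eta\,\E^{\I\theta}$. There $\lambda=1-2g\sqrt\eta\cos\theta$ is real,
and $h=h_\theta$ is positive and even in $\theta$. Solving \eqref{eq:h} at
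$\theta=0$ gives the value $h_0$ in \eqref{eq:F}. Pairing $\theta$ with
$-\theta$, we obtain the exact representation
\begin{equation}
 C(\tau)=\mathbf 1_{\{\eta<\eta_c\}}F_{\rm I}\E^{-G_{\rm I}\tau}
 +\E^{-G_{\rm II}\tau}\int_0^\pi\rho(\theta)\,
 \E^{-2g\sqrt\eta\,(1-\cos\theta)\tau}\,\dif\theta,\qquad
 \rho(\theta)=\frac{2\eta}{\pi g}\,
 \frac{h_\theta\sin^2\theta}{|\sqrt\eta\,\E^{\I\theta}-h_\theta|^2}.
 \label{eq:exact}
\end{equation}
The weight $\rho$ is bounded, since
$|\sqrt\eta\,\E^{\I\theta}-h_\theta|^2\ge\eta\sin^2\theta$.

For $\eta<\eta_c$ the residue dominates. Indeed, $\lambda$ has its unique
maximum on the positive axis at $\sqrt\eta$, so
$G_{\rm I}=\lambda(w_*)<\lambda(\sqrt\eta)=G_{\rm II}$. For $\eta>\eta_c$,
Eq.~\eqref{eq:delta} shows that $h_0\ne\sqrt\eta$, and as $\theta\to0$,
\[
 \rho(\theta)\sim\frac{2\eta h_0}{\pi g(\sqrt\eta-h_0)^2}\,\theta^2.
\]
For $\eta=\eta_c$ we have $h_\theta=\sqrt\eta+O(\theta^2)$, so that
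$\rho(\theta)\to2\sqrt\eta/(\pi g)$. In these last two cases we substitute
$\theta=x/\sqrt\tau$ in \eqref{eq:exact}. Dominated convergence applies
because $1-\cos\theta\ge2\theta^2/\pi^2$ on $[0,\pi]$. With $b=g\sqrt\eta$,
the integrals
\[
 \int_0^\infty x^2\E^{-bx^2}\dif x=\frac{\sqrt\pi}{4b^{3/2}},\qquad
 \int_0^\infty\E^{-bx^2}\dif x=\frac{\sqrt\pi}{2b^{1/2}}
\]
give the remaining two lines of \eqref{eq:asym}.

Finally, at fixed $\delta$, both $G_{\rm I}=\kappa(1-\eta)/(1+\eta)$ and
$G_{\rm II}=1-2(1-\delta)\sqrt\eta/(1+\eta)$ are strictly decreasing on
$[0,1]$, and both equal $\kappa^2$ at $\eta=\eta_c$. This proves
Theorem~\ref{th:lags}.\qed

\end{document}
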